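# High-GSNR limits of the measure-transformed MUSIC algorithm in infinite-variance noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measure-transformed MUSIC (MT-MUSIC) weights each snapshot before forming a covariance matrix. Halay and Todros proposed tuning the weight to minimize the asymptotic mean-squared error (MSE). We determine how much any weight can achieve as the generalized signal-to-noise ratio (GSNR) $\rho$ grows. We consider $N$ i.i.d. snapshots of $q$ sources in spherical compound Gaussian noise whose texture has tail index $\alpha<2$ and a finite negative moment of sufficient order.

For Gaussian sources, every estimator that diagonalizes a sum of Hermitian functions of single snapshots has subspace MSE at least $c\rho^{-\alpha/2}/N$, for every $N$, on average over unitary rotations of the steering matrix. For spherical weights no averaging is needed, and the asymptotic direction-of-arrival MSE of a regular array obeys the same bound. For finite alphabets that exclude zero and $\alpha<1$, the exponent is $(1+\alpha)/2$. Both exponents are attained, and both fall short of the Cramér–Rao exponent $1$.

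We then consider unitarily equivariant functions of disjoint blocks of snapshots. For Gaussian sources, blocks of size at most $q$ obey the same lower bound, whereas an explicit weight on blocks of size $q+1$ attains order $1/(N\rho)$. The upper bounds hold at high GSNR once $N\ge C\log\rho$.

*Keywords:* Array processing, DOA estimation, Probability measure transform, Impulsive noise, Lower bounds

## 1. Introduction

The MUSIC algorithm [1] estimates directions of arrival (DOAs) from the eigenvectors of the sample covariance matrix. In impulsive noise this matrix is unreliable. Common replacements include the sign covariance [2] and Tyler's iterative M-estimator [3].

Todros and Hero [4] introduced MT-MUSIC, in which every snapshot is weighted by a non-negative MT-function. Halay and Todros [5] derived its asymptotic MSE and used an estimate of it to select the MT-function from a parametric family. In their simulations this considerably reduces the gap to a Cramér–Rao type benchmark. It is natural to ask whether a richer family could close the gap.

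This paper shows that, for infinite-variance noise at high GSNR, the gap is unbounded for all spherical MT-functions at once. The obstruction is that one snapshot cannot reveal whether it has been hit by an impulse of the same size as the signal. Our first bound applies to arbitrary Hermitian functions of a snapshot, on average over rotations of the steering matrix. It holds for every sample size and needs no consistency, smoothness or moment assumption on the function. Our second bound shows that, for Gaussian sources and equivariant rules, inspecting up to $q$ snapshots jointly does not remove the obstruction. Inspecting $q+1$ does. With at least $q+2$ sensors, the resulting estimator has no tuning parameter and is not iterative.

The closest earlier negative result that we know is due to Magyar and Tyler [7]. They showed that, for elliptical data, the sign covariance is asymptotically inadmissible, and least efficient when principal components matter most. That result concerns one weight. General radial weights for elliptical data were studied in [6]. We know of no earlier bound on the GSNR exponent that is uniform over weights. The idea of examining $q+1$ points for near linear dependence comes from subspace clustering [8] and robust subspace recovery [9,10]. In [10] it is contrasted with a lower bound for low-degree polynomials in a high-dimensional testing problem. What we add to that idea is the MSE guarantee and the proof that smaller blocks fail.

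Section 2 describes the model and the estimators. Section 3 states the results, Section 4 applies them, and Section 5 concludes. All proofs are in the Appendix.

## 2. Measure-transformed MUSIC: review and extension

### 2.1. Array model

An array of $p$ sensors observes $q<p$ sources through i.i.d. snapshots

$$x_n=As_n+\epsilon\tau_nz_n,\qquad n=1,\dots,N. \tag{1}$$

The matrix $A=[a(\theta_1),\dots,a(\theta_q)]$ has rank $q$. The signal $s_n$, the texture $\tau_n>0$ and $z_n\sim\mathcal{CN}(0,I_p)$ are independent. The laws of $s$ and $\tau$ are fixed, $0<\epsilon\le1$, and the GSNR is $\rho=\epsilon^{-2}$.

Let $\mathcal S$ be the range of $A$ and $P$ its orthogonal projector. Put $P^\perp=I-P$, $\nu=p-q$, $a_i=a(\theta_i)$ and $\dot a_i=\dot a(\theta_i)$. The norm $\|\cdot\|$ is Euclidean or Frobenius, $\|\cdot\|_2$ is spectral, and $M^\circ$ is the traceless part of $M$. Each result uses some of the following conditions.

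- **(C-1)** For some $0<\alpha<2$ and $c_1,c_2>0$, we have $c_1t^{-\alpha}\le\Pr(\tau>t)\le c_2t^{-\alpha}$ for all $t\ge1$. Also, $\mathrm E\tau^{-p}<\infty$.
- **(C-2)** $s\sim\mathcal{CN}(0,\Sigma_s)$ with $\Sigma_s$ non-singular.
- **(C-3)** $s$ takes finitely many values, which are non-zero and span $\mathbb C^q$.
- **(C-4)** With positive probability, every $q$ out of $q+1$ independent copies of $s$ are linearly independent.
- **(C-5)** $a(\cdot)$ is twice continuously differentiable on a compact interval $\Theta$ with interior points $\theta_1<\dots<\theta_q$. The vector $P^\perp a(\vartheta)$ vanishes only at these points, and $P^\perp\dot a_i\ne0$.

We set

$$\beta=\alpha/2\ \text{ under (C-2)},\qquad \beta=(1+\alpha)/2\ \text{ under (C-3)}.$$

Positive constants $c,C,\rho_0$ may depend on the array, the DOAs and the laws of $s$ and $\tau$. They never depend on $N$, $\rho$ or the function $\Psi$ below.

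### 2.2. Additive subspace estimators

**Definition 1.** Split the data into $m=\lfloor N/k\rfloor\ge1$ disjoint blocks $X_l\in\mathbb C^{p\times k}$. Given a measurable function $\Psi$ with Hermitian $p\times p$ values, let $\hat P$ project onto the $q$ leading eigenvectors of

$$\hat S=\sum_{l=1}^m\Psi(X_l),$$

with ties broken uniformly at random. We call $\hat P$ an *additive estimator of order $k$*. Its subspace MSE is $\mathcal R(\Psi;A)=\mathrm E\|\hat P-P\|^2$. It is *equivariant* if $\Psi(UX)=U\Psi(X)U^H$ for every unitary $U$.

The function $\Psi$ is chosen before the data are seen. It may depend on $N$, $\rho$, $A^HA$ and the signal and noise laws. The DOA estimate $\hat\theta$ lists, in increasing order, the $q$ deepest local minimizers of $\|(I-\hat P)a(\vartheta)\|^2$ on $\Theta$, with repetition if there are fewer than $q$.

### 2.3. The MT-MUSIC algorithm

In its autocorrelation form [5, Section 3.1], MT-MUSIC is the order-one estimator with $\Psi(x)=u(x)xx^H$, where $u\ge0$ is the MT-function. It is equivariant when $u$ is spherical, that is, a function of $\|x\|$.

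Put $\varphi_u=u/\mathrm Eu(x)$ and $\Sigma^{(u)}=\mathrm E[\varphi_u(x)xx^H]$. Call $u$ *admissible* if:

- $0<\mathrm Eu<\infty$, $\mathrm E[u^2\|x\|^4]<\infty$ and $\mathrm E[ux]=0$;
- $\Sigma^{(u)}$ has eigenvalues $\lambda_1>\dots>\lambda_q>\gamma$, where $\gamma$ has eigenspace $\mathcal S^\perp$.

For such $u$ and a regular array, [5, Theorem 1] states that $\sqrt N(\hat\theta-\theta)$ is asymptotically normal, with variances

$$R^{(u)}_{ii}=\frac{\mathrm E\big[\mathrm{Re}^2\{\varphi_u(x)\,\dot a_i^HP^\perp xx^HGa_i\}\big]}{\|P^\perp\dot a_i\|^4},\qquad G=(\Sigma^{(u)}-\gamma I)^\dagger. \tag{2}$$

The selection rule of [5] minimizes an estimate of the average root MSE $q^{-1}\sum_i(R_{ii}^{(u)}/N)^{1/2}$. The MSE benchmark used there [5, Eq. (21)] is proportional to $1/\rho$.

## 3. Limits of the MSE based optimization

### 3.1. Lower bounds

The first theorem covers every function of a single snapshot. Some averaging over $A$ is unavoidable here, since the constant $\Psi\equiv P$ is exact for one subspace.

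**Theorem 1.** *Assume (C-1), and either (C-2) or (C-3). For every order-one estimator, every $N\ge1$ and every $\rho\ge1$,*

$$\int\mathcal R(\Psi;UA)\,dU\ \ge\ \frac{c}{N\rho^{\beta}}, \tag{3}$$

*where $dU$ is the Haar probability measure on the unitary group. If $\Psi$ is equivariant, the same bound holds for $\mathcal R(\Psi;A)$ itself.* [Proved in Appendix A.]

The next theorem shows that blocks of up to $q$ snapshots do no better.

**Theorem 2.** *Assume (C-1) and (C-2). For every equivariant estimator of order $k\le q$, every $N\ge k$ and every $\rho\ge1$,*

$$\mathcal R(\Psi;A)\ \ge\ \frac{c}{N\rho^{\alpha/2}}.$$

[Proved in Appendix B.]

These bounds carry over to the DOAs of the given array.

**Corollary 1.** *Assume (C-1) and (C-5). Assume either (C-2) with $k\le q$, or (C-3) with $k=1$.*

*(a) Every equivariant estimator of order $k$ satisfies*

$$\mathrm E\|\hat\theta-\theta\|^2+\Pr\big(\|\hat P-P\|_2^2>1/2\big)\ge\frac{c}{N\rho^\beta}.$$

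*(b) Every admissible spherical MT-function satisfies, with $c$ independent of $u$,*

$$\frac1q\sum_{i=1}^q\sqrt{R^{(u)}_{ii}/N}\ \ge\ \frac{c}{\sqrt N\,\rho^{\beta/2}}.$$

[Proved in Appendix C.]

Part (b) is a floor on the quantity that the rule of [5] seeks to minimize. When $\beta<1$, the ratio of this floor to the root MSE benchmark grows like $\rho^{(1-\beta)/2}$, however large the family of spherical MT-functions.

### 3.2. MT-functions that attain the bounds, and one that avoids them

For a block $X=[x_1,\dots,x_{q+1}]$, let $d_j$ be the distance from $x_j$ to the span of the other columns. Thus $d_j^{-2}=[(X^HX)^{-1}]_{jj}$. Define the block MT-function

$$u(X)=\frac{1}{\|X\|\max_jd_j}, \tag{4}$$

with $u=0$ on the null set where the denominator vanishes. It gives large weight to blocks that lie close to some $q$-dimensional subspace.

**Theorem 3.** *Let $\Psi(X)=u(X)XX^H$. In each case below, for all $\rho\ge\rho_0$ and $N\ge k$,*

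$$\mathcal R(\Psi;A)\le C\Big(\frac1{N\rho^{b}}+e^{-cN}\Big). \tag{5}$$

*(a) Under (C-1) and (C-2), take $k=1$ and $u(x)=\|x\|^{-2}$. Then $b=\alpha/2$.*

*(b) Under (C-1) with $\alpha<1$ and (C-3), take $k=1$. Let $u(x)$ be the indicator that $\|x\|$ is within $\epsilon$ of a possible value of $\|As\|$. Then $b=(1+\alpha)/2$.*

*(c) Under (C-4), with $p\ge q+2$ and any texture law, take $k=q+1$ and the function (4). Then $b=1$. For $p=q+1$ the same holds if $\max_jd_j$ is replaced by $\epsilon+\max_jd_j$ and $\mathrm E\log(2+\tau)<\infty$.*

*If (C-5) also holds, then $\mathrm E\|\hat\theta-\theta\|^2$ satisfies (5) as well.* [Proved in Appendix D.]

The exponential term is negligible once $N\ge C\log\rho$. Hence, under (C-1) and (C-2), **$q+1$ is the smallest order at which an equivariant additive estimator attains subspace MSE $O(1/(N\rho))$.** At every smaller order, the best subspace MSE in this range is of order $\rho^{-\alpha/2}/N$, and the plain sign covariance achieves it.

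## 4. Examples

### 4.1. Exponents for standard models

Condition (C-1) holds for $t$-distributed noise with $\alpha<2$ degrees of freedom and for sub-Gaussian $\alpha$-stable noise. Gaussian signals satisfy (C-4). Independent 4-QAM streams satisfy (C-3) and (C-4). For the latter, take $\mathbf 1$ and the $q$ vectors obtained by replacing one of its entries with $\sqrt{-1}$, all multiplied by a common symbol. A half-wavelength uniform linear array with DOAs in $(-\pi/2,\pi/2)$ satisfies (C-5).

The simulations of [5] include 4-QAM signals in $t$-distributed noise with $0.25$ degrees of freedom. For this noise, the exponent $b$ in the MSE order $1/(N\rho^b)$ is as follows.

| Signals | Best spherical MT-function | Block MT-function (4) | Benchmark |
|---|---|---|---|
| Gaussian | $1/8$ | at least $1$ | $1$ |
| 4-QAM | $5/8$ | at least $1$ | $1$ |

These are statements about high GSNR. They do not conflict with the gains reported in [5] at low GSNR.

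### 4.2. Computational load

The weight (4) requires the inverse of one $(q+1)\times(q+1)$ Gram matrix per block. Computing $\hat P$ therefore takes $O(Np^2+p^3)$ operations, as in ordinary MUSIC. No search over a weight parameter is needed.

## 5. Conclusion

Under (C-1), we found the best GSNR exponent of MT-MUSIC for Gaussian signals and, when $\alpha<1$, for the finite alphabets of (C-3). In both cases it is less than one. For Gaussian signals, an equivariant additive estimator needs blocks of $q+1$ snapshots to reach exponent one, and this size is enough.

We have not optimized the constants. The lower bounds do not cover iterated estimators, weights computed from a pilot estimate, or overlapping blocks. Nor do they give a fixed-array bound for non-equivariant functions tailored to one array manifold.

## Appendix

Throughout, $y=As$, $v=\epsilon^2\tau^2$ and $0/0=0$. By (C-1), there is $K>1$ such that

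$$\Pr(t<\tau\le Kt)\ge ct^{-\alpha}\qquad(t\ge1). \tag{6}$$

Let $F\subset\mathcal S$ be a subspace with $\dim F<q$. Let $\Pi$ project onto $F^\perp$, and let $\mathcal U_F$ be the group of unitary matrices that fix $F$ pointwise. For a density $g$, write

$$\bar g(x)=\int_{\mathcal U_F}g(Vx)\,dV,\qquad g_*(x)=\inf_{V\in\mathcal U_F}g(Vx).$$

The density of one snapshot is denoted by $f$.

### A. Proof of Theorem 1

We use four lemmas.

**Lemma 1.** *Let $Q$ be a projector of rank $j$ in $\mathbb C^r$, with $0<j<r$. Let $M$ be Hermitian and $V$ Haar unitary. Then*

$$\|Q^\perp MQ\|^2\le\tfrac12\|M^\circ\|^2,\qquad \mathrm E\|Q^\perp VMV^HQ\|^2=\frac{j(r-j)}{r^2-1}\|M^\circ\|^2 .$$

*Proof.* The form $\|Q^\perp MQ\|^2$ is half the squared norm of the projection of $M^\circ$ onto the off-diagonal blocks. These blocks have real dimension $2j(r-j)$. Unitary conjugation acts irreducibly on the traceless Hermitian matrices, which have dimension $r^2-1$. The averaged form is therefore a multiple of $\|M^\circ\|^2$, and comparing traces gives the multiple. □

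The next lemma replaces asymptotic perturbation analysis. Its Laplace transform step is a standard device for self-normalized sums.

**Lemma 2.** *Put $M_l=\Psi(X_l)^\circ$ and $\Lambda=\sum_l\|M_l\|$. Every additive estimator satisfies*

$$\mathcal R(\Psi;A)\ge\Pr(\Lambda=0)+\frac m2\,\mathrm E\frac{\|P^\perp M_1P\|^2}{\Lambda^2}.$$

*Proof.* If $\Lambda=0$, then $\hat P$ is uniform and the conditional MSE is $2q\nu/p\ge1$. Otherwise, $\hat P$ commutes with $S=\sum_lM_l$, so

$$\sqrt2\,\|P^\perp SP\|=\|S(P-\hat P)-(P-\hat P)S\|\le2\Lambda\|\hat P-P\|.$$

Put $B_l=P^\perp M_lP$ and expand $\mathrm E[\|\sum_lB_l\|^2/\Lambda^2]$. Since $\Lambda^{-2}=\int_0^\infty te^{-t\Lambda}dt$, independence gives

$$\mathrm E\frac{\mathrm{tr}(B_1^HB_2)}{\Lambda^2}=\int_0^\infty t\,\big\|\mathrm E[B_1e^{-t\|M_1\|}]\big\|^2\big(\mathrm Ee^{-t\|M_1\|}\big)^{m-2}dt\ge0 .$$

Fubini's theorem applies because $\|B_1\|\|B_2\|\le\Lambda^2$. Dropping the cross terms proves the claim. □

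Under (C-2), put $\Sigma=A\Sigma_sA^H$ and let $\phi_v$ be the density of $\mathcal{CN}(0,\Sigma+vI)$. Then $f=\mathrm E\phi_v$. The following comparison is a Gaussian instance of the parabolic Harnack principle [11].

**Lemma 3.** *Assume (C-1) and (C-2). For every $\tau>0$ and every $x$, with $\delta=\|\Pi x\|$,*

$$\bar\phi_v(x)\le C\epsilon^{-\alpha}H_\tau(\delta)f_*(x),$$

*where*

$$H_\tau(\delta)=(1+\tau^{-2})^p(v+\delta^2)^{\alpha/2}\Big(1+\frac{\delta^2}{1+v}\Big)^q .$$

*The constant does not depend on $F$.*

*Proof.* Put $t=\epsilon^2+v+\delta^2$, so that $t\le(1+\tau^{-2})(v+\delta^2)$. Take $v'\in(2t,2K^2t]$ and $V,W\in\mathcal U_F$. Write

$$\phi_v(x)=\psi_v(Px)\,(\pi v)^{-\nu}e^{-\|P^\perp x\|^2/v},$$

where $\psi_v$ is the density of $\mathcal{CN}(0,\Sigma+vP)$ on $\mathcal S$.

Consider the first factor. We have $\|Vx-Wx\|\le2\delta$ and $v'-v\ge\delta^2$. For positive definite $C_1,C_2$,

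$$(g+h)^H(C_1+C_2)^{-1}(g+h)\le g^HC_1^{-1}g+h^HC_2^{-1}h.$$

Apply this on $\mathcal S$ with $C_1=\Sigma+vP$ and $C_2=(v'-v)P$. Taking determinants on $\mathcal S$ and using $\epsilon\le1$, we obtain

$$\frac{\psi_v(PVx)}{\psi_{v'}(PWx)}\le e^4\frac{\det(\Sigma+v'P)}{\det(\Sigma+vP)}\le C\Big(1+\frac{\delta^2}{1+v}\Big)^q .$$

Consider the second factor. For Haar $V$, we have $\|P^\perp Vx\|^2=\delta^2B$ with $B\sim\mathrm{Beta}(\nu,q-\dim F)$. The density of $B$ at $b$ is at most $Cb^{\nu-1}$, so

$$\mathrm E_V\big[(\pi v)^{-\nu}e^{-\delta^2B/v}\big]\le C\min(v^{-\nu},\delta^{-2\nu})\le C(1+\tau^{-2})^\nu t^{-\nu}.$$

On the other hand, $(\pi v')^{-\nu}e^{-\|P^\perp Wx\|^2/v'}\ge ct^{-\nu}$. Therefore

$$\bar\phi_v(x)\le C(1+\tau^{-2})^\nu\Big(1+\frac{\delta^2}{1+v}\Big)^q\phi_{v'}(Wx).$$

By (6), the stated range of $v'$ has probability at least $c\epsilon^\alpha t^{-\alpha/2}$. Integrate over this range, take the infimum over $W$, and use $\nu+\alpha/2\le p$. □

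We will also use

$$\kappa(\tau)=(1+\tau^{-2})^p(1+\tau^2)^{\alpha/2},\qquad \mathrm E\sqrt{\kappa(\tau)}<\infty, \tag{7}$$

where finiteness follows from (C-1).

**Lemma 4.** *Under the assumptions of Theorem 1, with $F=\{0\}$, we have $1\le\mathcal I:=\int\bar f^2/f_*\le C\rho^\beta$.*

*Proof.* The lower bound follows from $f_*\le\bar f$.

Assume (C-2). Given $\tau$, the moments of $\|x\|/\sqrt{1+v}$ are bounded uniformly. Lemma 3 then gives

$$\int\frac{\bar\phi_v^2}{f_*}=\int\phi_v\frac{\bar\phi_v}{f_*}\le C\epsilon^{-\alpha}\kappa(\tau).$$

Minkowski's inequality and (7) yield $\sqrt{\mathcal I}\le C\epsilon^{-\alpha/2}$.

Assume (C-3), and let $\phi_{v,y}$ be the density of $\mathcal{CN}(y,vI)$. Applying (6) with $t=(1+\|x\|)/\epsilon$ gives

$$f_*(x)\ge c\epsilon^\alpha(1+\|x\|)^{-2p-\alpha}.$$

A sphere in $\mathbb R^{2p}$ has area at most $Cr^{2p-1}$ inside any ball of radius $r$. Since $\|y\|$ is bounded away from zero, it follows that $\bar\phi_{v,y}\le C\min(v^{-1/2},v^{-p})$. Hence

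$$\int\frac{\bar\phi_{v,y}^2}{f_*}\le C\epsilon^{-\alpha}\min(v^{-1/2},v^{-p})(1+v)^{p+\alpha/2}\le C\epsilon^{-\alpha}(v^{-1/2}+v^{\alpha/2}).$$

Minkowski's inequality now gives

$$\sqrt{\mathcal I}\le C\epsilon^{-\alpha/2}\,\mathrm E\big[(\epsilon\tau)^{-1/2}+\tau^{\alpha/2}\big]\le C\epsilon^{-(1+\alpha)/2}.\qquad\square$$

**Proof of the Theorem.** Draw $U$ from Haar measure and generate the data with steering matrix $UA$. Put $P_U=UPU^H$ and $\mu=q\nu/(p^2-1)\le1/3$. We prove the explicit bound

$$\int\mathcal R(\Psi;UA)\,dU\ge\frac{\mu^3}{16N\mathcal I}. \tag{8}$$

Under the joint law of $U$ and the data, choose $L\ge0$ with $\Pr(\Lambda\le L)\ge1-\mu$ and $\Pr(\Lambda\ge L)\ge\mu$. If $L=0$, Lemma 2 bounds the left side of (8) below by $2/3$, which suffices. Assume $L>0$.

Let $\Lambda'=\sum_{n\ge2}\|M_n\|$, so that $\Pr(\Lambda'>L)\le\mu$. For any fixed Hermitian $M$, both parts of Lemma 1 give

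$$\mathrm E\big[1\{\Lambda'\le L\}\|P_U^\perp MP_U\|^2\big]\ge(\mu-\mu/2)\|M^\circ\|^2 .$$

Given $U$, the snapshot $x_1$ is independent of $\Lambda'$ and has density at least $f_*$. With $h=\|\Psi^\circ\|/(\|\Psi^\circ\|+L)$, we obtain

$$\mathrm E\frac{\|P_U^\perp M_1P_U\|^2}{\Lambda^2}\ge\frac\mu2\int f_*h^2\ge\frac{\mu}{2\mathcal I}\Big(\int\bar fh\Big)^2 ,$$

where the last step is the Cauchy–Schwarz inequality. Each snapshot has marginal density $\bar f$, so

$$N\int\bar fh=\mathrm E\sum_nh(x_n)\ge\mathrm E\frac{\Lambda}{\Lambda+L}\ge\frac\mu2 .$$

Lemma 2, applied conditionally on $U$, now gives (8). Lemma 4 gives (3). For equivariant $\Psi$, the integrand in (3) does not depend on $U$. □

### B. Proof of Theorem 2

The main step is the following inequality.

**Lemma 5.** *Assume (C-1), and either (C-2) with $k\le q$ or (C-3) with $k=1$. Every equivariant $\Psi$ satisfies*

$$\big(\mathrm E\|\Psi(X)^\circ\|\big)^2\le C\rho^\beta\,\mathrm E\|P^\perp\Psi(X)P\|^2 .$$

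*Proof.* For $k=1$, take $F=\{0\}$. Equivariance and Lemma 1 give

$$\mathrm E\|P^\perp\Psi P\|^2\ge\mu\int f_*\|\Psi^\circ\|^2\ge\frac\mu{\mathcal I}\big(\mathrm E\|\Psi^\circ\|\big)^2,$$

and Lemma 4 applies.

It remains to treat (C-2) with $k=q$, because a function of fewer columns is also a function of $q$ columns.

*Step 1: reduction to one column.* The noiseless columns $y_1,\dots,y_q$ almost surely form a basis of $\mathcal S$. Let $F_j$ be the span of the $y_i$ with $i\ne j$, and let $e_j\in\mathcal S$ be a unit vector orthogonal to $F_j$. The projector onto $F_j^\perp$ is $\Pi_j=P^\perp+e_je_j^H$. Define

$$\chi_j=\frac{\|y_j\|}{|e_j^Hy_j|}\ge1,\qquad D_j=\min_{t\in\mathbb R}\|\Pi_j(\Psi-tI)\|.$$

Let $t_j$ attain this minimum and put $t_0=\mathrm{tr}(P^\perp\Psi)/\nu$. Since $P^\perp\Pi_j=P^\perp$, we have $|t_0-t_j|\le D_j$. Thus $\|\Pi_j(\Psi-t_0I)\|\le(1+\sqrt p)D_j$. Multiplying $\Psi-t_0I$ on the left by

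$$I=P^\perp+\sum_j\frac{y_je_j^H}{e_j^Hy_j}$$

yields

$$\|\Psi^\circ\|\le\|\Psi-t_0I\|\le C\sum_j\chi_jD_j . \tag{9}$$

*Step 2: rotation.* Fix $j$ and condition on the $y_i$ with $i\ne j$. Drop the index $j$. Write $\Psi=\Psi(x,w)$, where $x$ is column $j$ and $w$ collects the noise in the other columns.

For $V\in\mathcal U_F$, we have $\Psi(Vx,Vw)=V\Psi(x,w)V^H$, and $Vw$ has the same law as $w$. Hence $d(x)^2:=\mathrm E_wD(x,w)^2$ is $\mathcal U_F$-invariant.

Split $P=(I-\Pi)+ee^H$ and apply Lemma 1 on $F^\perp$, which has dimension $\nu+1$. This gives

$$\int_{\mathcal U_F}\|P^\perp V\Psi V^HP\|^2dV=\frac{\nu}{\nu+1}\|\Pi\Psi(I-\Pi)\|^2+\frac1{\nu+2}\min_t\|\Pi\Psi\Pi-t\Pi\|^2\ge\frac{D^2}{p+1}.$$

Since $f\ge f_*$ and $f_*$ is invariant,

$$\mathrm E\|P^\perp\Psi P\|^2\ge\frac1{p+1}\int f_*d^2 . \tag{10}$$

*Step 3: change of measure.* Condition also on the texture $\tau$ of column $j$. Put $\bar\chi=\mathrm E[\chi\mid x,\tau]$ and $\delta=\|\Pi x\|$. The function $d^2/H_\tau(\delta)$ is invariant. The Cauchy–Schwarz inequality and Lemma 3 therefore give

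$$\big(\mathrm E[\chi D\mid\tau]\big)^2\le\big(\mathrm E[\bar\chi d\mid\tau]\big)^2\le\mathrm E[\bar\chi^2H_\tau(\delta)\mid\tau]\cdot C\epsilon^{-\alpha}\int f_*d^2 . \tag{11}$$

*Step 4: a moment bound.* We show that $\mathrm E[\bar\chi^2H_\tau(\delta)\mid\tau]\le C\kappa(\tau)$.

Given $x$ and $\tau$, the vector $y$ is Gaussian on $\mathcal S$ with covariance at least $cv(1+v)^{-1}P$. Thus

$$\mathrm E\big[|e^Hy|^{-3/2}\mid x,\tau\big]\le C\Big(\frac{1+v}{v}\Big)^{3/4}.$$

Also $\delta\le|e^Hy|+\sqrt v\|z\|$, so

$$(\sqrt v+\delta)\chi\le\|y\|+\sqrt v\,\frac{(1+\|z\|)\|y\|}{|e^Hy|}.$$

The conditional Hölder inequality gives

$$(\sqrt v+\delta)\bar\chi\le C\sqrt{1+v}\,Z,\qquad Z=\mathrm E\big[(1+\|z\|)^3\|y\|^3\mid x,\tau\big]^{1/3}.$$

Consequently,

$$\bar\chi^2(v+\delta^2)^{\alpha/2}\le C(1+v)^{\alpha/2}Z^\alpha\bar\chi^{2-\alpha}.$$

Given $\tau$, every moment of $Z$ and of $\delta/\sqrt{1+v}$ is bounded uniformly in $v$ and $F$. The variable $e^Hy$ is complex Gaussian with variance bounded below. So $\chi$, and hence $\bar\chi$, has uniformly bounded moments of every order below two. Since $2-\alpha<2$, Hölder's inequality proves the claim.

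Take square roots in (11) and average over $\tau$, using (7) and (10). Then remove the conditioning of Step 2 by Jensen's inequality. The result is

$$\mathrm E[\chi_jD_j]\le C\epsilon^{-\alpha/2}\big(\mathrm E\|P^\perp\Psi P\|^2\big)^{1/2}.$$

Together with (9), this proves the lemma. □

**Proof of the Theorem.** The sum $\Lambda'=\sum_{l\ge2}\|M_l\|$ is independent of $X_1$. Conditionally on $\Lambda'$, apply Lemma 5 to the equivariant function $\Psi^\circ/(\|\Psi^\circ\|+\Lambda')$. Jensen's inequality and exchangeability give

$$\mathrm E\frac{\|P^\perp M_1P\|^2}{\Lambda^2}\ge c\rho^{-\alpha/2}\Big(\mathrm E\frac{\|M_1\|}{\Lambda}\Big)^2=c\rho^{-\alpha/2}\frac{\Pr(\Lambda>0)^2}{m^2}.$$

Either $\Pr(\Lambda=0)$ or $\Pr(\Lambda>0)$ is at least $1/2$. In both cases Lemma 2 gives $\mathcal R\ge c\rho^{-\alpha/2}/m$, and $m\le N$. □

### C. Proof of Corollary 1

The law of the data is invariant under unitary matrices $V$ that fix $\mathcal S$ pointwise. For Haar $V$ in this group and $\xi\in\mathcal S^\perp$,

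$$\mathrm E\,\mathrm{Re}\{\dot a_i^HV\xi\}=0,\qquad \mathrm E\,\mathrm{Re}^2\{\dot a_i^HV\xi\}=\frac{\|P^\perp\dot a_i\|^2\|\xi\|^2}{2\nu}. \tag{12}$$

(a) Let $\hat J(\vartheta)=\|(I-\hat P)a(\vartheta)\|^2$ and $g_i=\hat J'(\theta_i)/2$. The derivative $\hat J'$ is bounded and Lipschitz, uniformly in $\hat P$. It vanishes at $\hat\theta_i$ unless $\hat\theta_i$ is an endpoint of $\Theta$, in which case $|\hat\theta_i-\theta_i|\ge c$. In both cases $|g_i|\le C|\hat\theta_i-\theta_i|$.

By equivariance, $V\hat PV^H$ has the same law as $\hat P$. This replacement turns $g_i$ into

$$\mathrm{Re}\{\dot a_i^HP(I-\hat P)a_i\}-\mathrm{Re}\{\dot a_i^HVP^\perp\hat Pa_i\}.$$

By (12) and $AA^H\succeq cP$,

$$\mathrm E\|\hat\theta-\theta\|^2\ge c\,\mathrm E\|P^\perp\hat PA\|^2\ge c\,\mathrm E\|P^\perp\hat PP\|^2 .$$

In terms of the principal angles $\zeta_j$, we have $\|\hat P-P\|^2=2\sum_j\sin^2\zeta_j$ and $\|P^\perp\hat PP\|^2=\sum_j\sin^2\zeta_j\cos^2\zeta_j$. Hence

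$$\|\hat P-P\|^2\le4\|P^\perp\hat PP\|^2+2q\,1\{\|\hat P-P\|_2^2>1/2\}.$$

Theorem 1 or Theorem 2 now applies.

(b) Put $\Psi=\varphi_u(x)xx^H$. By (2) and (12),

$$\mathrm{tr}\,R^{(u)}\ge c\,\mathrm E\|P^\perp\Psi GA\|^2\ge c\,\frac{\mathrm E\|P^\perp\Psi P\|^2}{(\lambda_1-\gamma)^2}.$$

Moreover, $\lambda_1-\gamma\le\sqrt2\,\|\mathrm E\Psi^\circ\|\le\sqrt2\,\mathrm E\|\Psi^\circ\|$. Lemma 5 gives $\mathrm{tr}\,R^{(u)}\ge c\rho^{-\beta}$. Finally, $\sum_i(R_{ii}^{(u)})^{1/2}\ge(\mathrm{tr}\,R^{(u)})^{1/2}$. □

### D. Proof of Theorem 3

The following lemma uses the argument of Davis and Kahan [12].

**Lemma 6.** *Let $M_1,M_2,\dots$ be i.i.d. positive semidefinite matrices with $\mathrm E\|P^\perp M_1\|^2\le\eta^2$ and $\mathrm E[P^\perp M_1P]=0$. Suppose that, for some $a_0,\pi_0>0$,*

$$\Pr\big(P(M_1+\dots+M_q)P\succeq a_0P\big)\ge\pi_0. \tag{13}$$

*Put $a'=a_0\pi_0/(4q)$. If $\eta\le a'/4$, the leading rank-$q$ projector of $\hat S=\sum_{l\le m}M_l$ satisfies*

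$$\mathrm E\|\hat P-P\|^2\le C(\eta^2/m+e^{-cm}),$$

*with constants depending only on $a_0$, $\pi_0$ and $q$.*

*Proof.* We may assume $m\ge q$. Arrange the terms in groups of $q$. Chernoff's bound gives $P\hat SP\succeq a'mP$, except with probability $e^{-cm}$. Chebyshev's inequality gives

$$\|P^\perp\hat SP^\perp\|_2\le\sum_l\|P^\perp M_l\|\le a'm/2,$$

except with probability $16\eta^2/(a'^2m)$.

When both events hold, each of the $q$ leading eigenpairs $(\hat\lambda,\hat e)$ satisfies $\hat\lambda\ge a'm$ and

$$(\hat\lambda I-P^\perp\hat SP^\perp)P^\perp\hat e=P^\perp\hat SP\hat e .$$

Summing over these eigenpairs gives $\|\hat P-P\|^2\le8\|P^\perp\hat SP\|^2/(a'm)^2$. Now use $\mathrm E\|P^\perp\hat SP\|^2\le m\eta^2$. On the exceptional events, use $\|\hat P-P\|^2\le2q$. □

**Proof of the Theorem.** Each $\Psi$ is equivariant, and the law of the data is invariant under $P-P^\perp$. Hence $\mathrm E[P^\perp\Psi P]=0$ as soon as this expectation exists. It remains to bound $\eta$ and to check (13) uniformly in small $\epsilon$.

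In cases (a) and (b), take $M_l=\Psi(x_l)$. With fixed positive probability, $q$ snapshots have bounded, well-conditioned signals and noise vectors of norm at most $\epsilon$. On this event their weights are bounded below, which gives (13).

(a) We have

$$\|P^\perp\Psi\|^2=\frac{\|P^\perp x\|^2}{\|x\|^2}\le\min(1,\tau^2\xi^2),\qquad \xi^2=C\epsilon^2\frac{\Gamma_\nu}{\Gamma_q},$$

where $\Gamma_\nu$ and $\Gamma_q$ are gamma variables with the indicated shapes, independent of each other and of $\tau$. By (C-1), $\mathrm E[\min(1,\tau^2\xi^2)\mid\xi]\le C\xi^\alpha$. Since $\alpha/2<q$, we can take $\eta^2=C\epsilon^\alpha$.

(b) The support of $u$ is bounded, so $\|P^\perp\Psi\|^2\le Cu(x)\min(v,1)(1+\|z\|^2)$. The area bound in the proof of Lemma 4 shows that $\|y+\sqrt{2v}\,z\|$ has density at most $C/\sqrt v$, given $y$ and $v$. Since $(1+\|z\|^2)e^{-\|z\|^2}\le Ce^{-\|z\|^2/2}$, it follows that

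$$\mathrm E[u(x)(1+\|z\|^2)\mid y,v]\le C\epsilon/\sqrt v .$$

As $\alpha<1$, we obtain $\mathrm E\|P^\perp\Psi\|^2\le C\epsilon\,\mathrm E\min(\epsilon\tau,1)\le C\epsilon^{1+\alpha}$.

(c) Take $M_l=\epsilon\Psi(X_l)$, which leaves $\hat P$ unchanged. We have

$$\|P^\perp\Psi\|^2\le\frac{\|P^\perp X\|^2}{\max_jd_j^2}\le\sum_j\frac{\|P^\perp x_j\|^2}{d_j^2}.$$

Condition on everything except $z_j$. Let $Q$ project onto the orthogonal complement of the other columns; it has rank $\nu$ almost surely. The $j$th term is at most $\|z_j\|^2/\|Q(z_j+h)\|^2$, where $h=y_j/(\epsilon\tau_j)$ is fixed.

If $\nu\ge2$, then $Q(z_j+h)$ has a uniformly bounded density in real dimension at least four. So $\mathrm E\|Q(z_j+h)\|^{-3}\le C$, and Hölder's inequality bounds the mean of the term by $C$.

If $\nu=1$, the modified term is at most $\|z_j\|^2/(\|Q(z_j+h)\|+1/\tau_j)^2$. Absorbing $\|z_j\|^2$ into the Gaussian density as in (b), and integrating in the plane, bounds its conditional mean by $C\log(2+\tau_j)$. In both cases we can take $\eta^2=C\epsilon^2$.

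To check (13), write $X=Y+W$ for the signal and noise parts. By (C-4), there is $B\ge1$ such that the following event has positive probability, independent of $\epsilon$:

- $\|Y\|\le B$ and $\|W\|\le\epsilon B$;
- every set of $q$ columns of $Y$ has least singular value at least $1/B$.

On this event, each $y_j$ is a combination of the other noiseless columns, with coefficient vector of norm at most $B^2$. Therefore $d_j\le\epsilon B(1+B^2)$. For small $\epsilon$, we also have $\|X\|\le2B$ and $PXX^HP\succeq P/(4B^2)$. Thus $\epsilon P\Psi P\succeq cP$, which gives (13).

In all three cases $\eta\to0$ as $\rho\to\infty$, so Lemma 6 gives (5) for $\rho\ge\rho_0$.

Finally, assume (C-5). The function $J(\vartheta)=\|P^\perp a(\vartheta)\|^2$ vanishes only at the $\theta_i$, and $J''(\theta_i)>0$. Also $\|\hat J-J\|_{C^2}\le C\|\hat P-P\|$. When $\|\hat P-P\|$ is small, $\hat J$ is therefore strongly convex on a fixed neighborhood of each $\theta_i$. Its minimizer there is within $C\|\hat P-P\|$ of $\theta_i$, and its minimum is below every value taken outside these neighborhoods. Since $\Theta$ is bounded, the inequality $\|\hat\theta-\theta\|\le C\|\hat P-P\|$ then holds for all $\hat P$. This proves the DOA bound. □
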